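\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\left\|#1\right\|_{*}}

\begin{document}
\begin{center}
{\Large\bf The asymptotic power envelope for the $k$ sample\\[2mm]
Behrens-Fisher problem in high dimensional data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We find the largest asymptotic power that an invariant test can have in the $k$ sample Behrens-Fisher problem, when the dimension $p$ is at least a constant multiple of the sample size $n$. The populations are normal. Their covariance matrices have bounded condition numbers and comparable norms, and they need not commute. The envelope is given by an explicit variational formula at every local alternative. It is attained by tests built from noncommutative polynomials in the within-group residuals, and these tests keep their level in finite samples for all covariance matrices. Outside the spherical case, the usual weighted sums of squared distances suffice to reach the envelope if and only if $n=o(p)$. In that regime the tests of Cao, Park and He and of Hu, Bai, Wang and Wang are both asymptotically admissible among invariant tests, and under equal covariances the former has the unique maximin weighting.
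\end{abstract}

\section{Introduction}

Studies in genomics, imaging and finance often compare several groups on many more variables than there are subjects. Classical multivariate tests are then undefined. Bai and Saranadasa (1996) and Chen and Qin (2010) replaced them, for two groups, by estimators of the squared Euclidean distance between the means. Schott (2007) did so for several groups with a common covariance matrix. In general, let $X_{l1},\ldots,X_{ln_l}$ be a sample from a $p$-variate population with mean $\mu_l$ and covariance matrix $\Sigma_l$, for $l=1,\ldots,k$. The $k$ sample Behrens-Fisher (BF) problem is to test
\begin{equation}\label{H0}
H_0:\ \mu_1=\cdots=\mu_k
\end{equation}
when nothing links the matrices $\Sigma_l$.

Hu et al.\ (2017) tested \eqref{H0} by adding the Chen-Qin statistics of all pairs of groups. Cao, Park and He (2017) gave the pair $(l,s)$ the weight $n_ln_s$. They showed that this raises the power in many unbalanced designs, although it lowers it in some. Their comparison leads to two questions. Which weighting should be used? And is the choice of weights all that matters, or do the data allow more power than any weighting achieves? Both questions call for the power envelope of the problem.

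This paper determines the envelope for tests that are invariant under rotations and translations, that is, for tests which use only the distances between observations. The class contains the tests above, as well as ridge, principal component, spatial sign, Gaussian kernel and energy tests. When $p\ge C_0n$, we show that the log-likelihood ratio of the whole distance matrix is asymptotically a quadratic form in the mean contrasts. The matrix of the form is the unbiased estimator of a noncommutative polynomial in $\Sigma_1,\ldots,\Sigma_k$. Weighted tests correspond to polynomials of degree zero. Higher degrees can raise the squared signal-to-noise ratio by an amount of order $n/p$, and by no more.

Earlier optimality results are of a different kind. Ramdas et al.\ (2015) showed that the Chen-Qin test is optimal, including constants, for spherical covariances. Li et al.\ (2020) optimized power within a family of ridge tests. The closest work we know is Wang (2026), on two samples with $n=o(p)$. It gives the maximin power over a sphere of alternatives orthogonal to a few dominant components, both for tests based on one nonnegative quadratic form and for all tests. Our bound holds separately at each alternative, and it allows $n$ to be proportional to $p$.

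The difficulty is that the likelihood of the distances is an integral over the orthogonal group involving several noncommuting matrices. Collins, Guionnet and Maurel-Segala (2009) treat such integrals when the coupling is small in operator norm, which is not the case here even for small $n/p$. A normal approximation of the Gram matrix requires $n^3=o(p)$; see Brennan, Bresler and Huang (2022). We work instead with the Laplace transform of the Gram matrix, and we bound conditional expectations by constructing unbiased estimators.

Section 2 gives the notation, the model and the assumptions. Section 3 introduces the test statistics and states the main theorems. Section 4 compares the existing tests with the envelope, and Section 5 concludes. Proofs are in the Appendix.

\section{Preliminaries}

\subsection{Notations}
Let $n=n_1+\cdots+n_k$, and let $\overline X_l$ and $S_l$ be the sample mean and sample covariance matrix of group $l$. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The standard normal distribution function is $\Phi$, and $\xi_\alpha$ is its upper $\alpha$ quantile. A \emph{word} $w=l_1\cdots l_j$ is a finite sequence of letters from $\{1,\ldots,k\}$, and $|w|=j$. For matrices $A_1,\ldots,A_k$ we put $A_w=A_{l_1}\cdots A_{l_j}$, with $A_w=I$ for the empty word.

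\subsection{Model}
The observations $X_{li}\sim N_p(\mu_l,\Sigma_l)$ are independent. Put $A_l=(n/n_l)\Sigma_l$ and, for $a,b=1,\ldots,k-1$,
\[
Y_a=\sqrt n\,(\overline X_a-\overline X_k),\qquad
\theta_a=\sqrt n\,(\mu_a-\mu_k),\qquad \Omega_{ab}=\delta_{ab}A_a+A_k .
\]
The stacked vector $Y$ is $N(\theta,\Omega)$. The Helmert contrasts of group $l$, multiplied by $(n/n_l)^{1/2}$, give $\nu_l=n_l-1$ \emph{residuals} $U_{li}\sim N(0,A_l)$. They are independent of each other and of $Y$.

A test is \emph{invariant} if it is unchanged when the same orthogonal transformation and the same translation are applied to all observations. A maximal invariant is the Gram matrix $G$ of all the vectors $Y_a$ and $U_{li}$. We write $\mathcal L$ for the likelihood ratio of $G$ at the given means against $H_0$, with the same covariance matrices under both.

\subsection{Assumptions}
The number $k\ge2$ and a constant $K$ are fixed. All other quantities may depend on $n$, and $n\to\infty$.
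\begin{itemize}
\item[(A1)] $n_l\ge n/K$ for all $l$.
\item[(A2)] $n\|\mu_l-\mu_s\|^2=O(\sqrt p)$ for all $l,s$.
\item[(A3)] The eigenvalues of every $\Sigma_l$ lie in $[1/K,K]$.
\item[(A4)] $p\ge C_0n$, where $C_0$ is a sufficiently large constant depending only on $k$ and $K$.
\end{itemize}
Condition (A2) describes the alternatives at which the existing tests have power bounded away from one. Condition (A3) puts no restriction on eigenvectors, and (A4) puts no upper bound on $p$.

\section{Main results}

\subsection{The proposed test statistics}
Let $\mathcal P$ be the space of $(k-1)\times(k-1)$ matrices whose entries are real polynomials in noncommuting variables $x_1,\ldots,x_k$. It has a basis of elements $(a,w,b)$, with the monomial $x_w$ in position $(a,b)$ and zeros elsewhere. Let $F^*$ be obtained from $F\in\mathcal P$ by transposing it and reversing all words.

For $w=l_1\cdots l_j$, let $\widehat A_w$ be the average of
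\[
U_{l_1i_1}U_{l_1i_1}\T\cdots U_{l_ji_j}U_{l_ji_j}\T
\]
over all choices of $j$ distinct residuals. It is unbiased for $A_w$. Traces of such products were used for one sample by Kong and Valiant (2017). Substituting $A_w$ or $\widehat A_w$ for $x_w$ in $F$ gives block matrices $F(A)$ and $\widehat F$. Define
\[
Q_F=Y\T\widehat FY,\qquad m(F)=\theta\T F(A)\theta ,
\]
so that $\E Q_F=\tr\{F(A)\Omega\}+m(F)$.

The variance is described by the bilinear form on $\mathcal P$ given by
\begin{equation}\label{form}
\big\langle(a,w,b),(a',w',b')\big\rangle
=\sum_{h\ge0}\ \sum\ \frac1{\nu_{s_1}\cdots\nu_{s_h}}
\prod_{i=0}^h\tr\big(A_{s_i}A_{u_i}A_{s_{i+1}}A_{u_i'}\T\big).
\end{equation}
The inner sum runs over all pairs of factorizations
\[
w=u_0s_1u_1\cdots s_hu_h,\qquad w'=u_0's_1u_1'\cdots s_hu_h'
\]
with common letters $s_1,\ldots,s_h$ and possibly empty words $u_i,u_i'$. At the two ends, $A_{s_0}$ means $\Omega_{a'a}$ and $A_{s_{h+1}}$ means $\Omega_{bb'}$. For fixed $s_1,\ldots,s_h$, the summand is a tensor product of nonnegative definite forms, composed with a linear map. Hence the form is nonnegative definite. For $k=2$, for example,
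\[
\ip11=\tr\Omega^2,\quad \ip1{x_l}=\tr(\Omega^2A_l),\quad
\ip{x_l}{x_s}=\tr(\Omega A_l\Omega A_s)+\delta_{ls}\frac{\tr^2(\Omega A_l)}{\nu_l}.
\]

\begin{lemma}\label{var}
Assume (A1), (A3), (A4) and $p=O(n)$. Let $F$ have bounded degree and bounded coefficients. Then, under $H_0$,
\[
\Var Q_F=\ip FF+\ip F{F^*}+O(1)\le2\ip FF+O(1).
\]
Moreover $\Var(\tr\widehat A_w)=O(1)$ for each $w$, and $p^{-1}\ip\cdot\cdot$ is uniformly positive definite on polynomials of bounded degree.
\end{lemma}
\noindent{\it Proof.} See Appendix A.
\medskip

We calibrate $Q_F$ by pairing residuals, following Scheff\'e (1943) and Bennett (1951), in the rank form used by Wang (2026). Set aside $r$ residuals from each group, where $r\to\infty$ and $r=o(n)$, and compute $\widehat F$ from the others. From the residuals set aside, form vectors $Y^{(1)},\ldots,Y^{(r)}$ with $Y^{(i)}_a=U_{ai}-U_{ki}$. The test $\phi_F$ rejects if $Y\T\widehat FY$ is among the $\lfloor\alpha(r+1)\rfloor$ largest values of this quadratic form at $Y,Y^{(1)},\ldots,Y^{(r)}$. Ties are broken at random.

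Under $H_0$ these $r+1$ vectors are independent $N(0,\Omega)$, and they are independent of $\widehat F$. Hence $\phi_F$ has size exactly $\lfloor\alpha(r+1)\rfloor/(r+1)$ for all covariance matrices. This remains true if $F$ is chosen using the retained residuals.

\subsection{Asymptotic distributions and the power envelope}
Define
\begin{equation}\label{Delta}
V(F)=2m(F)-2\ip FF,\qquad
\Delta^2=\sup_{F\in\mathcal P}V(F)=\sup_{F\ne0}\frac{\{\theta\T F(A)\theta\}^2}{2\ip FF}.
\end{equation}
The following theorem is the main result.

\begin{theorem}\label{main}
Under (A1)--(A4), $\Delta$ is bounded, and there are $F_n\in\mathcal P$ such that, under $H_0$,
\[
\log\mathcal L=Q_{F_n}-\E Q_{F_n}-\Delta^2/2+o_P(1).
\]
Along any subsequence on which $\Delta\to\Delta_\infty$, the null law of $Q_{F_n}-\E Q_{F_n}$ tends to $N(0,\Delta_\infty^2)$. Consequently:
\begin{itemize}
\item[(i)] Any invariant test whose size at the given covariance matrices is at most $\alpha+o(1)$ has power at most
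\begin{equation}\label{env}
\Phi(-\xi_\alpha+\Delta)+o(1).
\end{equation}
\item[(ii)] Any level $\alpha$ test of \eqref{H0}, invariant or not, has power at most \eqref{env} after a suitable common orthogonal transformation and translation of the populations.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} See Appendix B.
\medskip

The tests in (i) may be tuned with full knowledge of the parameters. Requiring validity for all covariance matrices does not lower the bound.

\begin{theorem}\label{attain}
Under (A1)--(A4), there are $F_n\in\mathcal P$ such that $\phi_{F_n}$ has power $\Phi(-\xi_\alpha+\Delta)+o(1)$.
\end{theorem}
\noindent{\it Proof.} See Appendix C.
\medskip

The best polynomial depends on the alternative. For means in general position it can be estimated. Fix a nonzero nonnegative definite $(k-1)\times(k-1)$ matrix $M$. Call the alternatives \emph{$M$-generic} if, for some $\kappa>0$ and all $a,b,w$,
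\begin{equation}\label{generic}
p^{-1/2}\theta_a\T A_w\theta_b=\kappa M_{ab}\,p^{-1}\tr A_w+o(1).
\end{equation}
By concentration on the sphere, \eqref{generic} holds in probability when $\theta_a\T\theta_b=\kappa\sqrt p\,M_{ab}$ and the means are given a uniformly random orientation.

In $V(F)$, replace $m(F)$ by $p^{-1/2}\sum_{a,b}M_{ab}\tr F_{ab}(A)$. The result depends only on traces $\tr A_w$. Replace these by $\tr\widehat A_w$, computed from the retained residuals. Let $\widetilde F_L$ maximize the resulting quadratic function over polynomials of degree less than $L$, and put $\widetilde F_L=0$ if there is no unique maximizer.

\begin{theorem}\label{adapt}
Assume (A1)--(A4) and $p=O(n)$. At every $M$-generic sequence of alternatives,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\big|\E\phi_{\widetilde F_L}-\Phi(-\xi_\alpha+\Delta)\big|=0 .
\]
\end{theorem}
\noindent{\it Proof.} See Appendix C.
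\medskip

For $k=2$ one takes $M=1$. The test then needs no information about the alternative, and it approaches the envelope in almost all directions.

\section{Theoretical comparisons}

For a nonzero array of weights $\omega_{ls}=\omega_{sl}$, let
\[
T_\omega=\sum_{l<s}\omega_{ls}\Big(\|\overline X_l-\overline X_s\|^2-\frac{\tr S_l}{n_l}-\frac{\tr S_s}{n_s}\Big).
\]
The statistic $T$ of Cao, Park and He (2017) has $\omega_{ls}=n_ln_s/n$. The statistic $T_H$ of Hu et al.\ (2017) has $\omega_{ls}=1$. Let $W$ be the $k\times k$ matrix with off-diagonal entries $-\omega_{ls}$ and zero row sums.

Normalize $\omega$ to unit length. Then $nT_\omega=Q_F-\tr\{F(A)\Omega\}+O_P(\sqrt{p/n})$ for a constant symmetric $F$, and every such $F$ arises up to scale. The normal quadratic form $Q_F$ has bounded operator norm and variance of order $p$, so it is asymptotically normal. Thus, under (A1)--(A4), the standardized test has power $\Phi\{-\xi_\alpha+\Delta(\omega)\}+o(1)$, where
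\[
\Delta(\omega)=\frac{n\sum_{l<s}\omega_{ls}\|\mu_l-\mu_s\|^2}{\{2\sum_{l,s}W_{ls}^2\tr(A_lA_s)\}^{1/2}}.
\]
For $T$ and $T_H$ these are the known power functions. Put $\Delta_0=\max_\omega\Delta(\omega)$. Then $\Delta_0^2$ is the maximum of $V$ over constant $F$.

\begin{corollary}\label{gain}
Under (A1)--(A4), $0\le\Delta^2-\Delta_0^2=O(n/p)$. If $\lambda_{\max}(\Sigma_l)-\lambda_{\min}(\Sigma_l)$ is bounded away from zero for some $l$, then there are alternatives satisfying (A2) at which $\Delta^2-\Delta_0^2$ is of exact order $n/p$. In that case the best weighting attains the envelope at all local alternatives if and only if $n=o(p)$.
\end{corollary}

For $k=2$ there is only one positive weighting up to scale. So the Chen-Qin test is asymptotically uniformly most powerful invariant when $n=o(p)$. Suppose instead that $p=O(n)$ and that the empirical variance of the eigenvalues of $\Omega$ stays away from zero. Then, for large $L$, the test of Theorem \ref{adapt} is strictly more powerful at generic alternatives; see Appendix D.

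When $n=o(p)$, the ratio $\Delta(\omega)/\Delta_0$ is the efficiency of $T_\omega$ relative to all invariant tests. The relative efficiency studied by Cao, Park and He is the quotient of two such ratios.

\begin{corollary}\label{weights}
Assume (A1), (A3) and $n=o(p)$.
\begin{itemize}
\item[(i)] For nonnegative weights, $T_\omega$ has efficiency one exactly when $\|\mu_l-\mu_s\|^2$ is proportional to
\[
W_{ll}\tr A_l^2+W_{ss}\tr A_s^2+2\omega_{ls}\tr(A_lA_s).
\]
Such means exist. No invariant test of asymptotic level $\alpha$ is asymptotically at least as powerful as $T_\omega$ at all local alternatives and more powerful at some.
\item[(ii)] Let $\Sigma_l=c_l\Sigma$. The largest minimum efficiency of a weighted test is $(k-1)^{-1/2}$. It is attained only by positive multiples of $\omega_{ls}=n_ln_s/(c_lc_s)$. For these weights the minimum occurs exactly at collinear means.
\end{itemize}
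\end{corollary}

Both corollaries are proved in Appendix D. Part (i) shows that neither $T$ nor $T_H$ can dominate the other. Part (ii) shows that $T$ has the unique maximin weighting under equal covariances, and it gives the correction for unequal scales.

\section{Concluding remarks}

We have obtained the invariant power envelope of the $k$ sample BF problem, together with exact tests that attain it. When $n=o(p)$, choosing weights is enough to reach it. When $n$ is proportional to $p$, the residuals carry further information, and polynomials extract all of it.

The results use normality and (A3). We have not optimized $C_0$, and we have not studied finite-sample power numerically. We do not know whether \eqref{Delta} remains the envelope for all ratios $n/p$.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{var}}
The statistic $Q_{(a,w,b)}$ is an average of traces of products of $Y_bY_a\T$ and matrices $UU\T$. Write each factor as its mean plus a centered part, and expand. Two resulting terms are uncorrelated unless they have the same centered factors.

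Suppose that they share $h$ centered residuals, from groups $s_1,\ldots,s_h$. Averaging over indices gives the factor $\{1+O(1/n)\}/(\nu_{s_1}\cdots\nu_{s_h})$. By Wick's formula, each centered factor is joined by two covariances to its partner in the other trace. This produces closed loops, each of size $O(p)$. The centered factors cut each trace into arcs, and every loop contains at least one arc of each trace.

If $Y_bY_a\T$ is not centered, there are at most $h$ loops, and the contribution is $O(1)$. The same count gives the claim on $\tr\widehat A_w$. If it is centered, there are at most $h+1$ loops. Equality requires each loop to contain one arc of each trace. Starting from $Y$, the partners must then occur in the same order or in the reverse order. These two cases give $\ip FF$ and $\ip F{F^*}$, up to $O(1)$. The inequality follows from $\ip{F^*}{F^*}=\ip FF$.

Finally, the $h$th term of \eqref{form} is a nonnegative form of size $O(p)$ that involves only coefficients of degree at least $h$. On homogeneous polynomials of degree $h$ it is, by (A3), at least a positive constant times $p$ times the sum of the squared coefficients. Descending induction on $h$ gives uniform positive definiteness. \qed

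\section{Proof of Theorem \ref{main}}

Approximating a likelihood ratio by counts of paths or cycles is familiar from Janson (1995) and Banerjee and Ma (2018). Their arguments rest on computing the second moment of the likelihood ratio. Here we identify the score of $G$ directly.

We use a slightly more general model. The vector $Y$ consists of $d\le2k$ vectors with an arbitrary covariance $\Omega$, and $n/(2K)\le\nu_l\le n$. List $Y_1,\ldots,Y_d$ and the residuals as $X_1,\ldots,X_N$, and call $1,\ldots,d$ the \emph{end indices}. Under $P_t$, for $0\le t\le1$, the stacked vector $X$ is $N(t\theta,\bA)$. Here $\theta$ is padded with zeros, and $\bA$ is block diagonal with blocks $\Omega$ and $A_l$.

We assume $I\le\bA\le CI$. In the original model this is achieved by rescaling the data, which leaves $\Delta$ unchanged. Put
\[
\bB=\bA-I,\qquad B_l=A_l-I,\qquad \varepsilon=\sqrt{n/p},\qquad J=\lfloor\sqrt n\rfloor .
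\]
Constants $C$ depend only on $k$ and $K$, and $C_1$ may also depend on the bound in (A2). By (A4), $C\varepsilon$ is as small as we wish. By passing to subsequences, we may assume that either $\varepsilon$ is bounded away from zero or $\varepsilon\to0$. Sections B.1, B.2 and B.4 treat the first case, and all their estimates are uniform in $t$.

\subsection{A bound for conditional expectations}
For a small symmetric $N\times N$ matrix $H$, let $\E_H$ denote expectation under $P_t$ tilted by $e^{\tr(HG)}$ and renormalized. Put $Z=H(I-2H)^{-1}$. Both $H$ and $Z$ act on $\mathbb R^{Np}$ through their Kronecker products with $I_p$. We regard functions of $H$ as power series in the entries $Z_{ij}$, $i\le j$, and define the seminorm
\[
\Big\|\sum_\gamma q_\gamma Z^\gamma\Big\|_*^2=\sum_{|\gamma|\le J}\gamma!\,q_\gamma^2\,p^{-|\gamma|}.
\]
It increases with the absolute values of the coefficients.

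Let $\zeta$ be a complex symmetric matrix whose entries $\zeta_{ij}$, $i\le j$, are independent circular normal with variance $1/p$. Then $\fn q=\|q(\zeta)\|_2$ for polynomials of degree at most $J$. The standard bound for normal matrices gives
\begin{equation}\label{op}
\E\|\zeta\|^j\le(C\varepsilon)^j\qquad(1\le j\le n).
\end{equation}

\begin{lemma}\label{key}
Let $g$ be a polynomial in $X$ of bounded degree, whose coefficients have absolute sum $n^{O(1)}$. Then, under $P_t$,
\[
\|\E(g\mid G)\|_2\le\fn{\E_Hg}+o(1).
\]
\end{lemma}

\begin{proof}
Suppose that $\E_H\tilde g=\E_Hg$ for all small $H$. Uniqueness of Laplace transforms gives $\E(\tilde g\mid G)=\E(g\mid G)$. So it suffices to find such a $\tilde g$ with the stated $L^2$ bound.

Write $X=X'+z$, with independent $X'\sim N(t\theta,\bB)$ and $z\sim N(0,I)$. Given $X'$, choose orthonormal vectors $v_1,\ldots,v_{p-N}\in\mathbb R^p$ orthogonal to all $X_i'$, and put $\eta_j=(v_j\T z_i)_{i\le N}$. Then
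\[
G=G'+\sum_j\eta_j\eta_j\T,
\]
where the $\eta_j$ are independent $N(0,I_N)$ and are independent of $(X',G')$. The tilt preserves this independence and changes the covariance of $\eta_j$ to $I+2Z$. Thus $(\eta_j\eta_j\T-I)/2$ has tilted mean $Z$. Under $P_t$, its entries on and above the diagonal are centered and uncorrelated, with variances at most $1/2$.

Estimate $Z^\gamma$ by the corresponding $U$-statistic, with a different $\eta_j$ for each factor. Under $P_t$ these statistics are orthogonal. Their second moments are at most $\gamma!\,p^{-|\gamma|}$ whenever $N+|\gamma|\le p/2$. Hence, for polynomials $q(Z)$ of degree at most $n$ and $g'(X')$,
\begin{equation}\label{est}
q(Z)\,\E_Hg'(X')\ \text{ has an unbiased estimator of $L^2$ norm at most }\ \|q(\zeta)\|_2\|g'\|_2 .
\end{equation}

Under the tilt, $X$ given $X'$ is normal with mean $(I+2Z)X'$ and covariance $I+2Z$. So $\E_Hg$ is a sum of $n^{O(1)}$ terms of the form in \eqref{est}, in which $q$ and $g'$ are monomials of bounded degree with coefficients $n^{O(1)}$. The law of $X'$ is tilted by $\exp\{(X')\T ZX'\}$. Normal integration by parts gives
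\[
\E_H(X'g')=\E_H(t\theta g'+\bB\nabla g')+2\bB Z\,\E_H(X'g').
\]
Iterating this identity,
\[
\E_H(X'g')=\sum_{e=0}^J(2\bB Z)^e\,\E_H(t\theta g'+\bB\nabla g')+(2\bB Z)^{J+1}\E_H(X'g').
\]
Apply the same formula to the terms of lower degree in $X'$, and continue until none is left. This writes $\E_Hg$ as a sum of $n^{O(1)}$ terms $q(Z)\E_Hg'$ with $\|g'\|_2\le n^{O(1)}$. In each term $q$ is homogeneous of some degree $e=O(J)$, and $|q(Z)|\le n^{O(1)}(C\|Z\|)^e$. Also $g'=1$ whenever $e\le J$.

The terms with $e\le J$ therefore add up to the Taylor polynomial of $\E_Hg$ of degree $J$. By \eqref{est}, it has an estimator of norm at most $\fn{\E_Hg}$. By \eqref{op} and \eqref{est}, the other terms have estimators of total norm at most $n^{O(1)}2^{-J}=o(1)$.
\end{proof}

\subsection{Expansion of the tilted means}
Call $\sigma=(a,w,b)$ a \emph{string} of length $|w|+1$. Let $e_\sigma=p^{-1/2}\varepsilon^{|w|}(a,w,b)\in\mathcal P$. Let $\bar e_\sigma$ be the same polynomial with every $x_l$ replaced by $x_l-1$. For a vector $c=(c_\sigma)$, define
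\[
F_c=\sum_\sigma c_\sigma e_\sigma,\qquad
|c|_\rho=\sum_\sigma|c_\sigma|\rho^{|w|+1},\qquad
\Psi_{\sigma'\sigma}=\ip{e_\sigma}{\bar e_{\sigma'}},\qquad
y_\sigma=\tfrac12m(\bar e_\sigma).
\]
With the summation and the conventions of \eqref{form},
\begin{equation}\label{Psi}
\Psi_{\sigma'\sigma}=\sum_{h\ge0}\sum\ \prod_{i=1}^h\frac n{\nu_{s_i}}\
\prod_{i=0}^h\frac{\varepsilon^{|u_i|+|u_i'|}}p\tr\big(A_{s_i}A_{u_i}A_{s_{i+1}}B_{u_i'}\T\big).
\end{equation}
Let $\Pi_l$ be the coordinate projection of $\mathbb R^N$ onto the residuals of group $l$. For $w=l_1\cdots l_j$ put $[w]=Z\Pi_{l_1}Z\cdots\Pi_{l_j}Z$, and define
\[
\mathcal Z(c)=\sqrt p\sum_{\sigma=(a,w,b)}c_\sigma\,2^{|w|+1}\varepsilon^{-|w|}[w]_{ab},
\qquad R=\sum_{e\ge0}Z(2\bB Z)^e .
\]
Then $R=H(I-2\bA H)^{-1}$. Under the tilt, $X$ is therefore normal with
\begin{equation}\label{tilt}
\text{mean }\ t\theta+2t\bA R\theta\qquad\text{and covariance }\ \bA+2\bA R\bA .
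\end{equation}

\begin{lemma}\label{expand}
There is $\rho_0=\rho_0(k,K)\ge1$ such that $\fn{\mathcal Z(c)}\le|c|_{\rho_0}$ for all $c$. Moreover $\fn{\theta\T R\theta-\mathcal Z(y)}\to0$. If $c$ is bounded and is supported on strings of bounded length, then
\[
\fn{\E_HQ_{F_c}-\E Q_{F_c}-\mathcal Z(\Psi c)}\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Paths and cycles.} Let $\Gamma_{ii'}=1$ if $i=i'$ or if both are end indices, and let $\Gamma_{ii'}=0$ otherwise. Then $\|\Gamma\|\le2k$, and the blocks of $\bA$ and $\bB$ vanish where $\Gamma$ does. We use the Poincar\'e inequality
\[
\|f-\E f\|_q\le C_q\big\|\,\|\nabla f\|\,\big\|_q
\]
for functions of a standard normal vector (Pisier, 1986). A homogeneous polynomial of positive degree in $\zeta$ has mean zero. The gradient of an entry of $(Z\Gamma)^e$ has norm at most $C^e\|Z\|^{e-1}$. For the trace there is an extra factor $\sqrt N$. By \eqref{op}, for fixed $q$, large $n$ and $1\le e\le J$,
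\begin{equation}\label{path}
\big\|\{(\zeta\Gamma)^e\}_{ab}\big\|_q\le C_qp^{-1/2}(C\varepsilon)^{e-1},\qquad
\big\|\tr(\zeta\Gamma)^e\big\|_q\le C_q(C\varepsilon)^e .
\end{equation}
The constant $C$ does not depend on $q$. The coefficients of $[w]_{ab}$ are dominated by those of $\{(Z\Gamma)^{|w|+1}\}_{ab}$, which proves the first claim.

\emph{Diagrams.} Fix $\sigma=(a,w,b)$ and let $j=|w|$. The statistic $Q_\sigma$ is the average of $\prod_{h=0}^jX_{i_h}\T X_{i_{h+1}}$ over distinct residual indices $i_1,\ldots,i_j$ in the groups given by $w$, with $i_0=a$ and $i_{j+1}=b$. Call the $2j+2$ occurrences of $X$ \emph{slots}. There are two at each inner vertex and one at each end.

By \eqref{tilt} and Wick's formula, $\E_HQ_\sigma$ is a finite sum of diagrams. In a diagram, each slot is either paired with another slot through $\bA$ or $2\bA R\bA$, or replaced by $t\theta$ or $2t\bA R\theta$. Since the inner indices are distinct, $\bA$ can only pair the two slots of an inner vertex or the two end slots. The vector $t\theta$ can only occupy an end slot.

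Call an inner vertex \emph{contracted} if its slots are paired through $\bA$, and let $v$ be the number of contracted vertices. Averaging over their indices leaves a normalizing factor $O(n^{v-j})$ and $j+1-v$ \emph{segments} of the form $X_i\T A_uX_{i'}$.

In the coordinates of $\mathbb R^p$, the remaining pairs join the segments into $\kappa_1$ closed loops and $\kappa_2$ open chains. Clearly $\kappa_1+\kappa_2\le j+1-v$. Expand every $R$ in powers of $Z$. Apart from a factor $C$ for each block of $\bA$ or $\bB$, a loop contributes at most $p$, and a chain contributes at most $\|\theta\|^2=O(\sqrt p)$.

In the coordinates of $\mathbb R^N$, each uncontracted inner vertex meets exactly two ends of factors $R$. These factors therefore form cycles and some number $\kappa_3$ of paths between end indices. The part of degree $e$ is dominated, coefficient by coefficient, by products of the polynomials in \eqref{path}. There are at most $2^e$ ways to divide the degree among the factors $R$. By H\"older's inequality this part has seminorm
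\[
O\big(n^{v-j}p^{\kappa_1+\kappa_2/2-\kappa_3/2}\big)\,(C\varepsilon)^e ,
\]
where the implied constant does not depend on $e$, and $C$ does not depend on $j$. Since $p=O(n)$, summing over $e$ shows that the diagram has seminorm $O(1)$ unless
\begin{equation}\label{lead}
\kappa_1+\kappa_2=j+1-v\qquad\text{and}\qquad\kappa_2+\kappa_3\le1 .
\end{equation}

\emph{Leading diagrams.} Under \eqref{lead}, each segment is by itself a loop or a chain. A chain that uses $2t\bA R\theta$ forces $\kappa_3\ge1$, and is excluded. A chain with $t\theta$ at both ends requires $v=j$, and so does a loop closed through $\bA$. These two diagrams add up to $\E Q_\sigma$. In all other leading diagrams, every segment is closed on itself through $2\bA R\bA$.

Consider such a diagram. Let the uncontracted vertices correspond to the factorization $w=u_0s_1\cdots s_hu_h$. The normalizing factor is $\{1+O(1/n)\}/(\nu_{s_1}\cdots\nu_{s_h})$, and we drop the $O(1/n)$. We make two further changes. We allow the uncontracted indices to coincide, and we omit the terms of $R$ in which a factor $\bB$ is taken at end indices.

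In degree $e$, each change adds or removes a sum of monomials with at most $e-2$ free indices and with coefficients $O(p)$. For fixed $e$, each monomial occurs a bounded number of times. The seminorm of the change is thus $O(p\,n^{(e-2)/2}p^{-e/2})=O(1)$. By \eqref{path} it is also $O(\sqrt p)(C\varepsilon)^e$, uniformly in $e$. The total change is therefore $o(\sqrt p)$.

After these changes, a segment between residuals $i$ and $i'$ of groups $s$ and $s'$ equals
\[
\sum_{u'}2^{|u'|+1}[u']_{ii'}\tr\big(A_sA_uA_{s'}B_{u'}\T\big).
\]
At an end there is also a sum over $a'$ or $b'$, with $\Omega_{a'a}$ or $\Omega_{bb'}$ in place of $A_s$ or $A_{s'}$. Summing over the uncontracted indices joins the factors $[u_i']$ into $[w']_{a'b'}$, where $w'=u_0's_1\cdots s_hu_h'$. The total power of two is $|w'|+1$. Multiply by $p^{-1/2}\varepsilon^j$ and compare with \eqref{Psi}. This proves the last claim.

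Finally, omitting the same terms of $R$ changes $\theta\T R\theta$ by $o(1)$ in the seminorm, because its coefficients are $O(\sqrt p)$. What remains is $\sum2^{|w|}[w]_{ab}\,\theta_a\T B_w\theta_b=\mathcal Z(y)$.
\end{proof}

\subsection{Solving for the optimal polynomial}
This section is deterministic and needs no lower bound on $\varepsilon$. We must solve $\Psi c=y$. A Neumann series is not available, because the number of correction terms in \eqref{Psi} grows with the length of the string. We use an operator version of the induction on ratios in Dobrushin (1996). Let $\ell_\rho=\{c:|c|_\rho<\infty\}$.

\begin{lemma}\label{inv}
There is $\Lambda=\Lambda(k,K)\ge2$ with the following property. Put $\rho_1=2\Lambda\rho_0$ and $\rho_2=2\Lambda^3\rho_1$. If $C_0$ is large enough, then $|\Psi c|_{\rho_0}\le|c|_{\Lambda\rho_0}$ for all $c$. Moreover, for every $y'\in\ell_{\rho_2}$ there is $c$ with $\Psi c=y'$ and $|c|_{\rho_1}\le C|y'|_{\rho_2}$.
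\end{lemma}

\begin{proof}
Number the symbols of a string from $0$, so that the last position equals its length. By \eqref{Psi}, $\Psi$ acts by cutting a string at some of its letters and rewriting each piece. Rewriting replaces the interior word $u$ of a piece by all words $u'$, with the weights in \eqref{Psi}. It keeps the letters at the cuts, and it acts linearly on an end index if the piece contains one. We attach the factor $n/\nu_s$ to the piece that starts at the letter $s$.

Let $\Psi_j$ perform this operation only from position $j$ onward, with $\Psi_j=I$ on strings of length at most $j$. Then $\Psi_0=\Psi$. Separating the first piece gives
\begin{equation}\label{renew}
\Psi_j=\mathsf D_j\Psi_{j+1}+\sum_{i\ge1}\mathsf H_{j,i}\Psi_{j+i}.
\end{equation}
Here $\mathsf D_j$ rewrites the piece between positions $j$ and $j+1$ with $u$ and $u'$ both empty. It is the identity on strings of length at most $j$. The operator $\mathsf H_{j,i}$ collects all other rewritings of the piece between positions $j$ and $j+i$. It is zero on strings of length less than $j+i$.

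Apart from the factor $n/\nu_s$, the operator $\mathsf D_j$ acts through one of
\[
p^{-1}\tr(A_sA_{s'}),\quad p^{-1}\tr(\Omega_{a'a}A_{s'}),\quad
p^{-1}\tr(A_s\Omega_{bb'}),\quad p^{-1}\tr(\Omega_{a'a}\Omega_{bb'}).
\]
Viewed as matrices in the end indices, these lie between $I$ and $CI$. Hence $\|\mathsf D_j^{\pm1}\|\le\Lambda/2$ on every $\ell_\rho$, for some $\Lambda=\Lambda(k,K)\ge2$. Every other weight is at most $C(C\varepsilon)^{|u|+|u'|}$, with $|u|=i-1$ and $|u|+|u'|\ge1$. So, for $C_0$ large,
\begin{equation}\label{small}
\sum_{i\ge1}\|\mathsf H_{j,i}\|\Lambda^{i-1}\le1/\Lambda\qquad\text{on }\ell_\rho,\quad1\le\rho\le\rho_2 .
\end{equation}

Fix $L$. Put $\Psi_j^L=I$ for $j\ge L$, and define $\Psi_j^L$ for $j<L$ by \eqref{renew}. Then $\Psi^L:=\Psi^L_0$ agrees with $\Psi$ on strings of length at most $L$. We claim that $\Psi_j^L=\mathsf R_j\Psi_{j+1}^L$ with $\|\mathsf R_j^{\pm1}\|\le\Lambda$. For $j\ge L$ take $\mathsf R_j=I$. If the claim holds for all larger indices, then \eqref{renew} gives
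\[
\mathsf R_j=\mathsf D_j+\sum_{i\ge1}\mathsf H_{j,i}\mathsf R_{j+i-1}^{-1}\cdots\mathsf R_{j+1}^{-1}.
\]
By \eqref{small}, $\|\mathsf R_j-\mathsf D_j\|\le1/\Lambda$, and the claim follows. Thus $\|(\Psi^L)^{\pm1}\|\le\Lambda^L$ on each of these spaces. Applying this to single strings of length $L$ proves the first assertion.

Let $c^L=(\Psi^L)^{-1}y'$, so that $c^0=y'$ and $|c^L|_{\rho_2}\le\Lambda^L|y'|_{\rho_2}$. The part of $c^L$ on strings longer than $L$ has $\rho_1$-norm at most $(2\Lambda^2)^{-L}|y'|_{\rho_2}$. Only this part contributes to
\[
c^{L+1}-c^L=(\Psi^{L+1})^{-1}(\Psi^L-\Psi^{L+1})c^L
\qquad\text{and}\qquad \Psi c^L-y'=(\Psi-\Psi^L)c^L .
\]
Hence $|c^{L+1}-c^L|_{\rho_1}\le2\Lambda^22^{-L}|y'|_{\rho_2}$ and $|\Psi c^L-y'|_{\rho_0}\to0$. The limit of $c^L$ is the required solution.
\end{proof}

Let $c^\circ$ be supported on strings of length one, and let it solve $\mathsf D_0c^\circ=y$ on those strings. Then $F^\circ=F_{c^\circ}$ maximizes $V$ over constant $F$, and $m(F^\circ)=2\ip{F^\circ}{F^\circ}=\Delta_0^2$. Since $|y_\sigma|\le C_1(C\varepsilon)^{|w|}$, we have $|y-\Psi c^\circ|_{\rho_2}\le C_1\varepsilon$. Lemma \ref{inv}, applied to this difference, yields $c$ with
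\begin{equation}\label{sol}
\Psi c=y,\qquad |c-c^\circ|_{\rho_1}\le C_1\varepsilon .
\end{equation}
Let $c_L$ be the restriction of $c$ to strings of length at most $L$, and write $F_{(L)}=F_{c_L}$. Then
\begin{equation}\label{trunc}
|\Psi c_L-y|_{\rho_0}\le|c_L-c|_{\Lambda\rho_0}\le C_12^{-L}.
\end{equation}

Each $e_\sigma$ is a sum of $2^{|w|}$ elements $\bar e_{\sigma'}$ with coefficients in $[0,1]$. Therefore, for finitely supported $c'$ and $c''$,
\begin{equation}\label{dual}
\big|m(F_{c''})-2\ip{F_{c'}}{F_{c''}}\big|\le2\,|c''|_2\,|y-\Psi c'|_1 .
\end{equation}
By \eqref{trunc} and \eqref{dual}, $m(F_{(L)})$ and $2\ip{F_{(L)}}{F_{(L)}}$ have a common limit as $L\to\infty$, and both are within $C_12^{-L}$ of it. Also $2\ip{F_{(L)}}F\to m(F)$ for each $F\in\mathcal P$. Since $4\ip{F_{(L)}}F-2\ip FF\le2\ip{F_{(L)}}{F_{(L)}}$, the common limit is an upper bound for $V$. It is also the limit of $V(F_{(L)})$, so it equals $\Delta^2$. Thus
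\begin{equation}\label{Dlim}
\Delta^2\le C_1,\qquad |m(F_{(L)})-\Delta^2|+|V(F_{(L)})-\Delta^2|\le C_12^{-L}.
\end{equation}
Finally, take $c'=c^\circ$ and $c''=c_L-c^\circ$ in \eqref{dual}, and let $L\to\infty$. This gives
\begin{equation}\label{gainup}
0\le\Delta^2-\Delta_0^2\le C_1\varepsilon^2 .
\end{equation}

\subsection{The likelihood ratio when $p=O(n)$}
The score of $P_t$ is $s_t=\theta\T\bA^{-1}(X-t\theta)$. By \eqref{tilt}, $\E_Hs_t=2t\,\theta\T R\theta$. Let $f_L$ and $f^\circ$ be $Q_{F_{(L)}}$ and $Q_{F^\circ}$ minus their null means. Under $P_t$ the mean of $f_L$ is $t^2m(F_{(L)})$. Lemmas \ref{key} and \ref{expand}, with \eqref{trunc}, give for fixed $L$
\[
\big\|\E\big[s_t-2t\{f_L-t^2m(F_{(L)})\}\mid G\big]\big\|_2\le C_12^{-L}+o(1).
\]
Each $Q_F$ is a function of $G$. So the same lemmas and Lemma \ref{inv} give
\[
(\Var Q_{F_{c'}})^{1/2}\le|c'|_{\Lambda\rho_0}+o(1)
\]
under $P_t$, for bounded $c'$ supported on strings of bounded length.

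Let $L_n\to\infty$ slowly enough, and put $F_n=F_{(L_n)}$, $f=f_{L_n}$ and $a_n=m(F_n)$. Then $a_n=\Delta^2+o(1)$ and, uniformly in $t$,
\begin{equation}\label{score}
\|\E(s_t-2tf+2t^3a_n\mid G)\|_2\to0,\qquad \|f\|_2\le C_1\qquad\text{under }P_t .
\end{equation}
Under $P_0$ we also have, for each fixed $L$,
\begin{equation}\label{close}
\|f-f_L\|_2\le C_12^{-L}+o(1),\qquad\|f-f^\circ\|_2\le C_1\varepsilon+o(1).
\end{equation}

Fix $\tau>0$ and a function $\psi(G)$ with $|\psi|\le1$. Consider
\[
u(t)=\int\psi(G)\,1\{|f|\le\tau\}\exp(-t^2f+t^4a_n/2)\,dP_t .
\]
Differentiating in $t$ inserts the factor $s_t-2tf+2t^3a_n$ under the integral. By \eqref{score}, $u'(t)\to0$ uniformly in $t$ and $\psi$. Let $\mathcal L_t$ be the likelihood ratio of $G$ under $P_t$ against $P_0$. Taking the supremum of $|u(t)-u(0)|$ over $\psi$, we obtain
\begin{equation}\label{LR}
\int1\{|f|\le\tau\}\,\big|\mathcal L_t-\exp(t^2f-t^4a_n/2)\big|\,dP_0\to0 .
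\end{equation}
Since $f$ is tight, the case $t=1$ is the asserted expansion of $\log\mathcal L$.

Take a subsequence on which $\Delta\to\Delta_\infty$ and $f$ converges in null law to some $f_\infty$. By \eqref{score}, $P_t(|f|>\tau)\le C_1/\tau^2$. Let $n\to\infty$ and then $\tau\to\infty$ in \eqref{LR}. This gives $\E\exp(t^2f_\infty)=\exp(t^4\Delta_\infty^2/2)$ for all $t\in[0,1]$. Hence $f_\infty\sim N(0,\Delta_\infty^2)$.

\subsection{The case $n=o(p)$ and the power bounds}
Fix a small $\varepsilon'>0$. Add independent $N(0,A_l)$ residuals until every group has $\lceil\varepsilon'^2p\rceil$ of them. This changes neither $f^\circ$ nor $\Delta_0$, and Section B.4 applies to the enlarged model.

Now let $\varepsilon'\to0$ slowly. By \eqref{gainup} and \eqref{close}, the likelihood ratio $\mathcal L'$ of the enlarged Gram matrix satisfies
\[
\mathcal L'=\exp(f^\circ-\Delta_0^2/2)+o_P(1),
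\]
and $f^\circ$ is asymptotically $N(0,\Delta_0^2)$. The limit laws of $\mathcal L'$ have mean one, so $\mathcal L'$ is uniformly integrable. For large $\tau$ and $n$, it is therefore close in $L^1$ to $\min\{\exp(f^\circ-\Delta_0^2/2),\tau\}$, which is a function of $G$. The same is then true of $\mathcal L=\E(\mathcal L'\mid G)$. Since $\Delta-\Delta_0\to0$ by \eqref{gainup}, the expansion holds with $F_n=F^\circ$.

Part (i) now follows from the Neyman-Pearson lemma and Le Cam's third lemma. For part (ii), note that the model is dominated and the Euclidean group is amenable. By the Hunt-Stein theorem (Lehmann and Romano, 2005, Section 8.5), for every test there is an invariant test whose power at each parameter lies between the infimum and the supremum of the original power over the orbit of that parameter. Apply (i) to this invariant test. \qed

\section{Proofs of Theorems \ref{attain} and \ref{adapt}}

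\begin{proof}[Proof of Theorem \ref{attain}]
Setting aside $r=o(n)$ residuals multiplies each nonnegative summand of \eqref{form} by a factor between $1$ and $\{1+o(1)\}^h$. By \eqref{Dlim}, this changes $\Delta$ by $o(1)$. Take $F_n$ and $f$ from Appendix B for the retained residuals, and assume that $\Delta\to\Delta_\infty$. If $\Delta_\infty=0$, then $\mathcal L\to1$ and the power tends to $\alpha$. So let $\Delta_\infty>0$.

Write $f^{(i)}$ for $f$ evaluated at $Y^{(i)}$ in place of $Y$. We claim that $f$ and $f^{(1)}$ are asymptotically independent under $H_0$. This is clear when $F_n=F^\circ$.

Otherwise apply Section B.4 to $(Y,Y^{(1)})$, which has covariance $\Omega\oplus\Omega$ and mean $(t\theta,0)$. The vector $c$, padded with zeros, satisfies \eqref{sol} in this model. Hence \eqref{LR} holds there with the same $f$. The law of $f^{(1)}$ does not depend on $t$. So every joint null limit satisfies
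\[
\E\big\{\exp(t^2f_\infty-t^4\Delta_\infty^2/2)\,\psi(f^{(1)}_\infty)\big\}=\E\psi(f^{(1)}_\infty)
\]
for bounded continuous $\psi$ and $t\in[0,1]$. This proves the claim.

Each pair $(f^{(i)},f^{(j)})$ with $i\ne j$ has the null law of $(f,f^{(1)})$. By Chebyshev's inequality, the empirical distribution of the $f^{(i)}$ tends in probability to $N(0,\Delta_\infty^2)$. Under the alternative, $f$ tends in law to $N(\Delta_\infty^2,\Delta_\infty^2)$ by Le Cam's third lemma. The power therefore tends to $\Phi(-\xi_\alpha+\Delta_\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
We work with the retained residuals. Since $M\ne0$, $\Delta\ge\Delta_0$ is bounded away from zero. Let $F^L$ maximize $V$ over polynomials of degree less than $L$. By Lemma \ref{var} and \eqref{generic}, the coefficients of $\sqrt p\,F^L$ are bounded, and those of $\sqrt p\,(\kappa\widetilde F_L-F^L)$ tend to zero in probability. The parallelogram law and \eqref{Dlim} give
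\[
\ip{F^L-F_{(L)}}{F^L-F_{(L)}}\le2\Delta^2-V(F^L)-V(F_{(L)})\le C_12^{-L}.
\]
Put $\tilde f=\kappa[Q_{\widetilde F_L}-\tr\{\widetilde F_L(A)\Omega\}]$. By Lemma \ref{var} and \eqref{close}, under $H_0$ the difference $\tilde f-f$ is the sum of an $o_P(1)$ term and a term of $L^2$ norm at most $C_12^{-L/2}+o(1)$. The same holds at each $Y^{(i)}$.

Thus $\tilde f-f\to0$ in probability as $n\to\infty$ and then $L\to\infty$. By contiguity this is also true under the alternative. The factor $\kappa$ and the centering are common to all $r+1$ values, so they do not affect the ranks. The last paragraph of the preceding proof now applies to $\tilde f$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{gain}]
The upper bound is \eqref{gainup}. For any nonzero $F$, maximizing $V(F^\circ+\eta F)$ over $\eta\in\mathbb R$ gives
\begin{equation}\label{low}
\Delta^2\ge\Delta_0^2+\frac{\{m(F)-2\ip{F^\circ}F\}^2}{2\ip FF}.
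\end{equation}
Take $F=p^{-1/2}(1,l,1)$, so that $\ip FF\le Cp/n$. Let $\theta_1=p^{1/4}v$ for a unit vector $v$, and let the other $\theta_a$ vanish. Then $F^\circ$ does not depend on $v$, whereas $m(F)=v\T A_lv$. For one of the two extreme eigenvectors of $A_l$, the numerator in \eqref{low} is at least $\{\lambda_{\max}(A_l)-\lambda_{\min}(A_l)\}^2/4$. This proves the lower bound. The last assertion follows from Theorems \ref{main} and \ref{attain}.
\end{proof}

For $k=2$ and generic alternatives, take $F=p^{-1/2}(x_1+x_2)$ in \eqref{low}. The numerator becomes $\kappa^2(\tr\Omega^3/\tr\Omega^2-\tr\Omega/p)^2+o(1)$. Since $\tr\Omega^3/\tr\Omega^2\ge\tr\Omega^2/\tr\Omega$, this proves the statement made after Corollary \ref{gain}.

\begin{proof}[Proof of Corollary \ref{weights}]
Let $\mathcal M=(n\mu_l\T\mu_s)_{l,s}$. The numerator of $\Delta(\omega)$ is $\tr(W\mathcal M)$.

(i) By the Cauchy-Schwarz inequality, $\omega$ is optimal exactly when the squared distances agree with those of a Gram matrix proportional to $(W_{ls}\tr(A_lA_s))_{l,s}$. These are the stated distances. The matrix is nonnegative definite by Schur's product theorem, so such means exist.

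Scale these means so that $\Delta_0=1$. By Section B.5, the test based on $T_\omega$ is then asymptotically the Neyman-Pearson test, and $\mathcal L$ has a continuous limit law. Any invariant test of asymptotic level $\alpha$ with no less power must differ from it by $o_P(1)$ under $H_0$. By contiguity, the two tests have the same asymptotic power at every local alternative.

(ii) Let $D=\operatorname{diag}(c_l/n_l)$, and let $\Pi$ be the projection of $\mathbb R^k$ orthogonal to $D^{-1/2}\mathbf 1$. Put
\[
\widetilde W=D^{1/2}WD^{1/2},\qquad\widetilde{\mathcal M}=\Pi D^{-1/2}\mathcal MD^{-1/2}\Pi .
\]
These range over all nonzero symmetric matrices, and all nonzero nonnegative definite matrices, on the range of $\Pi$. The efficiency is the cosine of the angle between them in the Frobenius inner product.

Its minimum over $\widetilde{\mathcal M}$ is at most $\lambda_{\min}(\widetilde W)/(\tr\widetilde W^2)^{1/2}$, where the eigenvalue is taken on the range of $\Pi$. This ratio is at most $(k-1)^{-1/2}$, with equality only if $\widetilde W$ is a positive multiple of $\Pi$. That condition means $\omega_{ls}\propto n_ln_s/(c_lc_s)$. For these weights the efficiency is
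\[
\frac{\tr\widetilde{\mathcal M}}{\{(k-1)\tr\widetilde{\mathcal M}^2\}^{1/2}}\ge(k-1)^{-1/2}.
\]
Equality holds exactly when $\widetilde{\mathcal M}$ has rank one, that is, when the means are collinear.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

Bennett, B. M. (1951). Note on a solution of the generalized Behrens-Fisher problem. \emph{Ann. Inst. Statist. Math.} 2, 87--90.

Brennan, M., Bresler, G. and Huang, B. (2022). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

Cao, M., Park, J. and He, D. (2017). A test for the $k$ sample Behrens-Fisher problem in high dimensional data. arXiv:1710.07878.

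Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.} 222, 172--215.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser. 2} 177, 59--81.

Hu, J., Bai, Z., Wang, C. and Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. \emph{Ann. Inst. Statist. Math.} 69, 365--387.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 369--405.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

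Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48, 1815--1847.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

Ramdas, A., Reddi, S. J., P\'oczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Scheff\'e, H. (1943). On solutions of the Behrens-Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.

Schott, J. R. (2007). Some high-dimensional tests for a one-way MANOVA. \emph{J. Multivariate Anal.} 98, 1825--1839.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

\endgroup
\end{document}
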